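# The Price of Double Robustness for Extreme Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme quantile treatment effects (eQTEs) can be estimated by propensity score weighting followed by marginal extrapolation, or by averaging a generalised Pareto regression over the covariates. We determine how accurate an estimator can be when one of these two specifications is correct and we do not know which. The answer depends on the sign of the extreme value index. For unbounded generalised Pareto tails, including the exponential case, we construct a doubly robust estimator that loses only logarithmic factors. For heavy tails the loss is exactly one logarithm. For bounded tails, double robustness removes the whole benefit of extrapolation. With $k$ exceedances and one covariate, each specification alone gives error $k^{-1/2}$ at every level. The minimax error over their union is that of an empirical quantile with no tail model, which beyond the data is $k^{-\gamma}$ for marginal index $-\gamma$. The positive results rest on a rigidity inequality for covariate mixtures of generalised Pareto distributions.

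## 1 Introduction

Decisions about floods, heatwaves and financial losses often depend on how an intervention moves a quantile that lies beyond every recorded outcome. With observational data, estimating such an effect requires both adjustment for confounding and extrapolation. At interior quantiles only the adjustment is needed, and it can be protected against error. Firpo (2007) estimated quantile treatment effects (QTEs) by weighting. Zhang et al. (2012), Díaz (2017) and Cheng and Li (2025) gave doubly robust estimators, which remain valid when either the propensity model or the outcome model is correct. Zhang (2018) carried weighting to the edge of the data.

Beyond that edge, extreme value theory has been used along two routes. The *weighting route* fits a marginal tail to the reweighted sample. It was developed for heavy tails by Deuber et al. (2024) and for general tails by Miao et al. (2026) and Carl et al. (2026). The *regression route* fits conditional tails and averages them over the covariates (Bhuyan et al., 2023). Li and Castro-Camilo (2026) combine ingredients of both in a tail-calibrated estimating equation. They observe that classical double robustness does not carry over to the extreme regime, although their simulations show little sensitivity to misspecification. Tan et al. (2025) use doubly robust estimation for a different target, a mean effect during extreme events.

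To our knowledge, it has remained open whether a doubly robust eQTE estimator can extrapolate, and at what cost. We answer both questions in a model with polynomial generalised Pareto regression. Let $k$ be the order of the number of threshold exceedances among $n$ observations, and let $t=\log[k/\{n(1-\tau)\}]$ measure the extrapolation to level $\tau$.

We make three contributions. First, for non-negative shape parameters, we construct a doubly robust estimator with relative error $t^N/\sqrt k$ for a constant $N$, uniformly down to shape zero. Second, for heavy tails, we show that double robustness changes the minimax rate from $t/\sqrt k$ to exactly $t^2/\sqrt k$. The usual condition $t=o(k^{1/2})$ therefore becomes $t=o(k^{1/4})$. Third, for bounded tails, we show that the doubly robust minimax rate equals the rate with no tail model, at every level from the threshold to the endpoint. All lower bounds hold with exact tail models.

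Section 2 gives the background and Section 3 defines the models and the estimator. Section 4 contains the results, Section 5 discusses event attribution, and Section 6 concludes.

**A note on notation.** We observe $n$ independent copies of $(Y,D,X)$, with treatment $D\in\{0,1\}$, potential outcomes $Y_0,Y_1$ and covariates $X\in[0,1]^r$. We drop the arm $d$ when it is clear. The norm $\|\cdot\|_2$ is that of $L^2[0,1]$ in the outcome variable. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed quantities $r,m,K,b,\Omega,\gamma,\alpha$ introduced below.

## 2 Background

Let $\pi_d(x)=\Pr(D=d\mid X=x)$. The analyst has a working propensity score $\tilde\pi_d$, which may be wrong. We treat it as fixed, so it may have been fitted on independent data.

**Assumption 1 (Identifiability conditions).** (i) $Y=Y_D$, and each $Y_d$ has a continuous distribution. (ii) $(Y_0,Y_1)\perp D\mid X$. (iii) $\pi_d,\tilde\pi_d\ge 1/K$. (iv) $X$ has an unknown density $g$ with $1/K\le g\le K$.

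### 2.1 Extreme quantile treatment effects

We use units in which the threshold is $0$ and the tail scale is of order one. The law may depend on $n$, which allows both fixed and increasing thresholds. For $y\ge0$ put

$$T_d(y\mid x)=\frac nk\Pr(Y_d>y\mid X=x),\qquad T_d(y)=\mathbb E\,T_d(y\mid X),\qquad q_d(s)=\inf\{y\ge0:T_d(y)\le s\}.$$

With $s=n(1-\tau)/k$ and $t=\log(1/s)$, the eQTE above the threshold is $\delta(\tau)=q_1(s)-q_0(s)$. The edge of the data is at $s=1/k$.

Fix $\alpha\in(0,1/4]$. The minimax error over a class of laws $\mathcal P$ is

$$\operatorname{err}(\mathcal P)=\inf\Big\{\rho:\ \inf_{\hat\delta}\sup_{P\in\mathcal P}P\Big(\frac{|\hat\delta-\delta(\tau)|}{1+q_0(s)+q_1(s)}>\rho\Big)\le\alpha\Big\}.$$

This is a relative error for unbounded tails and, up to constants, an absolute error for bounded tails. The estimator $\hat\delta=0$ shows that $\operatorname{err}\le1$.

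### 2.2 Existing approaches to extrapolation

Both routes use the generalised Pareto distribution (GPD). In the parametrisation of Smith (1989), its tail is

$$H(y;\eta)=\{1+\xi(y-\mu)/\sigma\}_+^{-1/\xi},\qquad \eta=(\mu,\sigma,\xi),$$

with the usual limit at $\xi=0$. When $v=\sigma-\xi\mu$ is positive and $y$ is below the endpoint,

$$H(y;\eta)=H(0;\eta)e^{-\Lambda(y;\eta)},\qquad \Lambda(y;\eta)=\int_0^y\frac{du}{v+\xi u}.\tag{1}$$

The weighting route applies this model to $T_d(y)$. The regression route applies it to $T_d(y\mid x)$ and averages, as is done for return levels (Eastoe and Tawn, 2009).

Augmented weighting does not reconcile the two. It estimates $T_d$ within the range of the data under either specification, but the estimate must still be extrapolated. A marginal GPD is generally wrong under the regression model, and the regression may be wrong under the marginal model.

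## 3 A doubly robust framework for the tail

**Assumption 2 (Tail regimes).** The parameter set $\Omega\subset\{\sigma>0\}$ is a compact box with non-empty interior, of one of two known types.

- **(U) Unbounded tails:** $\xi\ge0$ and $v>0$ on $\Omega$. The tails are *heavy* if $\xi>0$ on $\Omega$.
- **(B) Bounded tails:** $-1/2\le\xi<0$ on $\Omega$, and $H(0;\eta)>0$ at some interior point.

### 3.1 The two specifications

Fix $m\ge1$ and $b\ge0$. Let $\mathcal E$ be the compact set of polynomial maps $\eta:[0,1]^r\to\Omega$ of degree at most $m$ with $\max_xH(0;\eta(x))\ge1/K$. Let $\mathcal E_0$ be its constant members. Write $f\approx f'$ if $e^{-b/\sqrt k}f'\le f\le e^{b/\sqrt k}f'$ on $[0,\infty)$. This allows an approximation bias as large as the sampling error. For an arm $d$, the specifications are:

- **(W)** $\|\tilde\pi_d-\pi_d\|_\infty\le b/\sqrt k$, and $T_d\approx H(\cdot;\eta)$ for some $\eta\in\mathcal E_0$. The conditional tails are otherwise arbitrary.
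- **(R)** $T_d(\cdot\mid x)\approx H(\cdot;\eta(x))$ for all $x$ and some $\eta\in\mathcal E$. The working propensity score may be wrong.

Among laws satisfying Assumption 1, let $\mathcal W$ be the class in which both arms satisfy (W), and $\mathcal R$ the class in which both satisfy (R). Let $\mathcal D$ be the class in which each arm satisfies at least one of them. Following Robins and Rotnitzky (2001), double robustness means validity over the union $\mathcal D$.

Throughout, $K$ is a sufficiently large constant, $k$ exceeds a large constant, and $k/n$ and $s$ are below small constants.

### 3.2 Tail modelling and extrapolation

Split the sample into three folds of size $\lfloor n/3\rfloor$, with averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$. Put $Z(y)=(n/k)\mathbf 1\{Y>y\}$ and $\omega=\mathbf 1\{D=d\}/\tilde\pi_d(X)$. On the first fold compute

$$\hat\eta_W\in\arg\min_{\eta\in\mathcal E_0}\|\mathbb E_1[\omega Z]-H(\cdot;\eta)\|_2,\qquad
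\hat\eta\in\arg\min_{\eta\in\mathcal E}\mathbb E_1\big[\mathbf 1\{D=d\}\|Z-H(\cdot;\eta(X))\|_2^2\big].$$

The marginal tail implied by the regression and its estimate from the second fold are

$$M(y)=\int H(y;\hat\eta(x))g(x)\,dx,\qquad \widehat M(y)=\mathbb E_2H(y;\hat\eta(X)).$$

Let $\hat q_W(s)$ and $\hat q_R(s)$ be the smallest $y\ge0$ at which $H(y;\hat\eta_W)$ and $\widehat M(y)$, respectively, are at most $s$.

### 3.3 The calibrated estimator

On the third fold compute the calibration residual

$$\Delta(y)=\mathbb E_3\big[\omega\{Z(y)-H(y;\hat\eta(X))\}\big].$$

This is the usual augmentation term. We use it as a specification test, in the spirit of Robins and Rotnitzky (2001). For a large constant $\lambda$, the estimator under (U) is

$$\hat q=\begin{cases}\hat q_R(s),&\|\Delta\|_2\le\lambda/\sqrt k,\\ \hat q_W(s),&\text{otherwise.}\end{cases}\tag{2}$$

Under (B), put $s_\lambda=\max(s,\lambda^3/k)$ and $\tilde y=\hat q_R(s_\lambda)$, and use

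$$\hat q=\begin{cases}\tilde y,&|\Delta(\tilde y)|\le\lambda\sqrt{s_\lambda/k},\\ \hat q_W(s),&\text{otherwise.}\end{cases}\tag{3}$$

In both cases $\hat\delta=\hat q_1-\hat q_0$. A wrong regression can pass these tests, and the main task is to bound the resulting error beyond the data.

## 4 Theoretical properties

In the proofs, bounds on random quantities hold with probability at least $1-\alpha/100$, uniformly over the class. Each proof uses fewer than $100$ such events. The constant $\lambda$ is chosen after the constants in those events.

We use two elementary facts. First, conditionally on the first two folds,

$$\mathbb E\Delta(y)=\mathbb E\Big[\frac{\pi(X)}{\tilde\pi(X)}\{T(y\mid X)-H(y;\hat\eta(X))\}\Big],\qquad \operatorname{Var}\Delta(y)\lesssim\frac{T(y)+M(y)}k.\tag{4}$$

Under (W), this mean is $T-M+O\{(T+M)/\sqrt k\}$.

Second, suppose that a random non-increasing function $\widehat G$ has a continuous mean $G$ with $G(0)\ge2s$ and $G(\infty)=0$. Suppose also that its standard deviation is at most $\varepsilon\le cs$ wherever $G\le2s$. Chebyshev's inequality at points where $G=s\pm C\varepsilon$ gives

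$$G\big(\inf\{y\ge0:\widehat G(y)\le s\}\big)=s+O(\varepsilon).\tag{5}$$

The three lemmas below are proved in Appendix A.

**Lemma 1 (Accuracy of the fits).** *Under (W), $|\hat\eta_W-\eta|\lesssim k^{-1/2}$. Under (R), $\|\hat\eta-\eta\|_\infty\lesssim k^{-1/2}$.*

### 4.1 Double robustness for unbounded tails

The next lemma is deterministic. It says that a covariate mixture which resembles a GPD just above the threshold also resembles it far into the tail.

**Lemma 2 (Rigidity of unbounded mixtures).** *Assume (U). There is a constant $N_1$ with the following property. Let $\eta\in\mathcal E$, $\eta_0\in\mathcal E_0$ and $y\ge0$, and write*

$$M=\int H(\cdot;\eta(x))g(x)\,dx,\quad H_0=H(\cdot;\eta_0),\quad \varepsilon=\|M-H_0\|_2,\quad t_y=1+\Lambda(y;\eta_0).$$

*If $\varepsilon t_y^{N_1}\le c$, then*

$$|M(y)/H_0(y)-1|\le C\varepsilon t_y^{N_1}.$$

*For heavy tails one may take $N_1=2$.*

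The difficulty lies near $\xi=0$. There, variation in scale imitates a change of shape, and some mixtures reproduce a GPD exactly, gamma mixtures of exponentials being the classical example.

**Theorem 1 (Doubly robust extrapolation).** *Assume (U). There is a constant $N$ such that*

$$\operatorname{err}(\mathcal D)\lesssim t^N/\sqrt k,$$

*and estimator (2) attains this bound whenever $t^N\le c\sqrt k$.*

*Proof.* Put $j=2$ in general and $j=1$ for heavy tails. In (1), $|\partial_v\Lambda|\le\Lambda/v$. Since $u/(v+\xi u)\le\min\{1/\xi,\Lambda(u)\}$, we also have $|\partial_\xi\Lambda|\le\min(\Lambda/\xi,\Lambda^2)$. Hence

$$|\nabla_\eta H|\lesssim e^{-\Lambda}(1+\Lambda)^j\lesssim t^j(H+s),$$

where the last step treats $\Lambda\le t$ and $\Lambda>t$ separately. Therefore

$$\eta\mapsto\log\{H(y;\eta)+s\}\ \text{ is $Ct^j$-Lipschitz, uniformly in }y\ge0.\tag{6}$$

Members of $\mathcal E$ are uniformly Lipschitz in $x$. Integrating over a ball of radius $ct^{-j}$ about a maximiser gives $\max_xH(y;\hat\eta(x))\lesssim t^{jr}\{M(y)+s\}$. This bounds the variance of $\widehat M$, and (5) yields

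$$M(\hat q_R)=s\{1+O(t^{jr/2}/\sqrt n)\}.$$

Any mixture of tails from $\Omega$ has hazard at least $c/(1+y)$. A small relative error in the tail therefore produces a relative error of at most the same order in $1+y$. Writing $q=q_d(s)$, we obtain, for small $\rho$,

$$M(q)=s\{1+O(\rho)\}\quad\Longrightarrow\quad \frac{|\hat q_R-q|}{1+q}\lesssim\rho+\frac{t^{jr/2}}{\sqrt n}.\tag{7}$$

Suppose (R) holds. Lemma 1 and (4) give $\|\Delta\|_2\lesssim k^{-1/2}$, so the test accepts for large $\lambda$. Since $T(q)=s$, Lemma 1 and (6) give the premise of (7) with $\rho=t^j/\sqrt k$.

Suppose (W) holds. Lemma 1, (6) and the hazard bound give $|\hat q_W-q|\lesssim(1+q)t^j/\sqrt k$, which covers rejection. On acceptance, (4) gives $\|M-H(\cdot;\eta)\|_2\lesssim(\lambda+1)/\sqrt k$. Lemma 2 applies to every $\hat\eta\in\mathcal E$, whether or not the regression is correct. At $y=q$ we have $t_y\asymp t$, so the premise of (7) holds with $\rho=t^{N_1}/\sqrt k$.

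Take $N=\max(N_1,2,r)$ and add the errors of the two arms. ∎

### 4.2 The exact price for heavy tails

Our lower bounds compare one law from each specification, as in the theory of estimation over unions of classes (Cai and Low, 2004). The following lemma reduces the comparison to marginal tails.

**Lemma 3 (Marginal two-point bound).** *Let $T_R=\int H(\cdot;\eta(x))g(x)\,dx$ and $T_W=H(\cdot;\eta_0)$, with $\eta\in\mathcal E$ and $\eta_0\in\mathcal E_0$. Let $f_R=-T_R'$ and $f_W=-T_W'$, and let $q_R,q_W$ be the quantiles at level $s$. Suppose that, for some $y_1\in(0,\infty]$, we have $f_W\le Cf_R$ on $(0,y_1)$ and*

$$\mathfrak d:=\int_0^{y_1}(\sqrt{f_W}-\sqrt{f_R})^2+T_W(y_1)+T_R(y_1)\le c/k.$$

*Then there are $P_R\in\mathcal R$ and $P_W\in\mathcal W$ such that*

$$\operatorname{err}(\{P_R,P_W\})\ge\frac{|q_R-q_W|}{4(1+q_R+q_W)}.$$

*Both laws have $b=0$, $\pi=\tilde\pi$, covariate density $g$ and control tail $T_W$. Their treated tails are $T_R$ and $T_W$. If $\eta$ is constant, both lie in $\mathcal W\cap\mathcal R$.*

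**Theorem 2 (Minimax rates for heavy tails).** *Assume heavy tails and $kt^{r-2}\le n$, which is automatic for $r\le2$. Then*

$$\operatorname{err}(\mathcal W)\asymp\operatorname{err}(\mathcal R)\asymp\min\Big(1,\frac t{\sqrt k}\Big),\qquad
\operatorname{err}(\mathcal D)\asymp\min\Big(1,\frac{t^2}{\sqrt k}\Big).$$

*Proof.* The upper bounds follow from the proof of Theorem 1 with $j=1$ and $N_1=2$, because $t^{r/2}/\sqrt n\le t/\sqrt k$.

For the lower bounds, take $X$ uniform and $y_1=\infty$. Fix an interior point $\eta_*$ of $\Omega$, and use the variable $\zeta=-\log H(y;\eta_*)$. For $\beta$ near $1$, the tail $e^{-\beta\zeta}$ has parameters $(\mu_*,\sigma_*/\beta,\xi_*/\beta)\in\Omega$. Put $\beta(x)=\{1+h(x_1-1/2)\}^{-1}$, so that these parameters are affine in $x$. Let

$$T_R=\mathbb Ee^{-\beta(X)\zeta},\qquad T_W=e^{-\bar\beta\zeta},\qquad\bar\beta=\mathbb E\beta(X).$$

For small $h$, Jensen's inequality gives $f_W\le2f_R$. In a Taylor expansion about $\bar\beta$ the linear term vanishes, so

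$$|f_R/f_W-1|\lesssim h^2(1+\zeta^2)e^{Ch|\zeta|}.$$

Hence $\mathfrak d\lesssim h^4$, and we may take $h=c\min(k^{-1/4},1/t)$.

At $\zeta=t/\bar\beta$ we have $T_W=s$ and $T_R\ge s(1+c'h^2t^2)$. The hazard of $T_R$ in $\zeta$ is at most $2$, so the two quantiles differ by at least $c''h^2t^2$ on the $\zeta$ scale. Since $d\zeta/dy\lesssim1/(1+y)$, it follows that $\log\{(1+q_R)/(1+q_W)\}\gtrsim h^2t^2$. Lemma 3 gives the bound for $\mathcal D$.

For the separate models, take $T_W=e^{-\zeta}$ and the constant regression $T_R=e^{-(1-h)\zeta}$, with $h=c\min(k^{-1/2},1/t)$. Then $\mathfrak d\lesssim h^2$, the separation in $\zeta$ is at least $ht$, and both laws lie in $\mathcal W\cap\mathcal R$. ∎

The scale $k^{-1/4}$ at which heterogeneity is marginally undetectable is familiar from mixture models (Chen, 1995). Here it matters even though the mixing variable is observed.

### 4.3 The collapse of extrapolation for bounded tails

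Rigidity fails for bounded tails because, for $y\ge0$,

$$\int_0^1(x-y)_+^a\,dx=(1-y)_+^{a+1}/(a+1).\tag{8}$$

A regression with a strong covariate effect can thus have an exact GPD margin. Fougères et al. (2009) study related closure properties of extreme value mixtures.

To index the rate by the marginal tail, let $\mathcal S_\gamma$ be the class of laws with

$$|q_d(s')-q_d(s'')|\le K|s'^{\gamma}-s''^{\gamma}|\qquad(s',s''\ge0,\ d=0,1).$$

This says that the marginal tails are at least as short as a GPD of shape $-\gamma$, and imposes no parametric form. Let $\mathcal N$ consist of all laws satisfying Assumption 1 with $\pi=\tilde\pi$ and $T_d(0)\ge1/K$. It contains no tail model.

**Theorem 3 (Minimax rates for bounded tails).** *Assume (B), and allow $s=0$.*

*(i) $\operatorname{err}(\mathcal W)\lesssim k^{-1/2}$. If $r=1$, then also $\operatorname{err}(\mathcal R)\lesssim k^{-1/2}$.*

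*(ii) Let $0<\gamma\le1/3$ and $\Omega\supset[-1,1]\times[\gamma,1]\times[-1/2,-\gamma]$. For every $r$, with $\bar s=\max(s,1/k)$,*

$$\operatorname{err}(\mathcal D\cap\mathcal S_\gamma)\ \asymp\ \operatorname{err}(\mathcal N\cap\mathcal S_\gamma)\ \asymp\ \frac{\bar s^{\gamma}}{\sqrt{k\bar s}}.$$

*Estimator (3) attains the first rate, and a weighted empirical quantile attains the second. The lower bound holds even if $g$ and $\pi$ are revealed.*

*Proof of (i).* The inverse of $H$ at height $w$ is $\mu+\sigma(w^{-\xi}-1)/\xi$. Under (B) it is Lipschitz in $(\eta,\log w)$ for bounded $w$, and extends continuously to $w=0$. Thus $|\eta-\eta'|\le\rho\le1$ implies

$$H(y+C\rho;\eta')\le e^{-\rho}H(y;\eta),\qquad y\ge0.\tag{9}$$

Under (W), apply (9) in both directions and use Lemma 1.

Under (R) with $r=1$, the empirical and true quantile functions of $X$ differ uniformly by $O(n^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality and $g\ge1/K$. Integrate (9) over this coupling with $\rho\asymp k^{-1/2}$. This gives $\widehat M(y+C\rho)\le T(y)$ and $T(y+C\rho)\le\widehat M(y)$ for all $y\ge0$, so $|\hat q_R-q|\le C\rho$.

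*Upper bounds in (ii).* Put $\varepsilon=\sqrt{s_\lambda/k}$, so that $1/k\le\varepsilon\le\lambda^{-3/2}s_\lambda$. Since $\operatorname{Var}\widehat M\lesssim M/n$, equation (5) gives $M(\tilde y)=s_\lambda+O(\varepsilon)$.

Suppose (R) holds. Because $\xi\ge-1/2$, the function $\sqrt H$ is Lipschitz in $\eta$, uniformly in $y$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\int|T(\tilde y\mid x)-H(\tilde y;\hat\eta(x))|\,g(x)\,dx\lesssim\sqrt{M(\tilde y)/k}+1/k\lesssim\varepsilon.$$

Hence $T(\tilde y)=s_\lambda+O(\varepsilon)$, and by (4) the test accepts for large $\lambda$.

Suppose (W) holds. Rejection is covered by (i). On acceptance, (4) gives

$$|T(\tilde y)-s_\lambda|\le(\lambda+C)\varepsilon+C\sqrt{|T(\tilde y)-s_\lambda|/k}.$$

Under either specification, acceptance therefore gives $|T(\tilde y)-s_\lambda|\le3\lambda\varepsilon\le s_\lambda/2$ for large $\lambda$. Since $T(\tilde y)>0$ and $q_d$ is continuous, $\tilde y=q_d(T(\tilde y))$. The definition of $\mathcal S_\gamma$ yields

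$$|\tilde y-q_d(s)|\lesssim s_\lambda^{\gamma-1}\varepsilon+(s_\lambda^\gamma-s^\gamma)\lesssim\bar s^\gamma/\sqrt{k\bar s}.$$

On $\mathcal N$, apply (5) to $\mathbb E_1[\omega Z]$ at level $s_\lambda$ and conclude in the same way.

*Lower bound in (ii).* The idea is to extend the covariate range in (8) to $[0,1+h]$, and then imitate the extension from inside $[0,1]$ by matching moments. Moment matching is a standard device for lower bounds (Lepski et al., 1999).

Additional covariates can be taken uniform and irrelevant, so let $r=1$. Put $a=1/\gamma-1\ge2$ and fix an integer $J>a$. Choose smooth functions $\Psi_0,\dots,\Psi_{J-1}$ supported in $(-1,0)$ with $\int z^i\Psi_j(z)\,dz=\mathbf 1\{i=j\}$ for $0\le i,j<J$. For $0<h\le cL$ and $L\le1/2$, define

$$\psi(x)=\sum_{j<J}\frac{(h/L)^{j+1}}{j+1}\Psi_j\Big(\frac{x-1}L\Big).$$

Then $\|\psi\|_\infty\le C_1h/L\le1/2$, and

$$\int\psi\,p=\int_1^{1+h}p\qquad\text{for every polynomial $p$ of degree less than }J.\tag{10}$$

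In particular, $g=(1+\psi)/(1+h)$ is a density on $[0,1]$ with values in $[1/3,3/2]$. Set

$$T_R(y)=\int_0^1(x-y)_+^ag(x)\,dx,\qquad T_W(y)=\int_0^{1+h}\frac{(x-y)_+^a}{1+h}\,dx=\frac{\gamma(1+h-y)_+^{1/\gamma}}{1+h}.$$

The conditional tail $(x-y)_+^a$ has parameters $(x-1,1/a,-1/a)\in\Omega$. The tail $T_W$ has parameters $(1+h-\vartheta,\gamma\vartheta,-\gamma)\in\Omega$, where $\vartheta=\{(1+h)/\gamma\}^\gamma\in[1,2]$.

Write $u=1-y$. For $0<u\le1$,

$$(1+h)f_W=(u+h)^a,\qquad |(1+h)f_R/u^a-1|\le C_1h/L.\tag{11}$$

Thus $T_R^\gamma$ and $T_W^\gamma$ have slopes bounded away from zero on their supports, so both tails satisfy the condition defining $\mathcal S_\gamma$. Also $f_W\le Cf_R$ below $y_1=1-h$.

For $h\le u\le2L$, (11) gives $|f_R-f_W|\lesssim hu^{a-1}$. For $u>2L$, use

$$(1+h)(f_R-f_W)=a\int(x-y)_+^{a-1}\{\psi(x)-\mathbf 1_{[1,1+h]}(x)\}\,dx.$$

The signed measure has total variation $O(h)$. Taylor expansion about $x=1$ and (10) give $|f_R-f_W|\lesssim hL^Ju^{a-1-J}$. Therefore

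$$\mathfrak d\lesssim h^{a+1}+h^2\int_h^{2L}u^{a-2}\,du+h^2L^{2J}\int_{2L}^\infty u^{a-2-2J}\,du\lesssim h^2L^{a-1}.\tag{12}$$

To separate the quantiles, put $u_s=\{(1+h)s/\gamma\}^\gamma$. Then $q_W=1+h-u_s$, while integrating (11) gives

$$q_R\le1-u_s(1+C_1h/L)^{-\gamma}\le1-u_s+C_1hu_s/L.$$

Choose $L=C_2\bar s^\gamma$ with $C_2$ large enough that $L\ge2C_1u_s$. Then $q_W-q_R\ge h/2$. Finally take $h=cL/\sqrt{k\bar s}$. By (12), $k\mathfrak d\lesssim c^2$, so Lemma 3 applies for small $c$. Both laws lie in $\mathcal D\cap\mathcal N\cap\mathcal S_\gamma$, and $h\asymp\bar s^\gamma/\sqrt{k\bar s}$. ∎

Smoothness of $g$ does not restore the parametric rate. For $\beta>0$, take $h=L^{1+\beta}$ and $L=ck^{-\gamma/(1+2\beta\gamma)}$ in this construction. Then $g$ has bounded Hölder norm of order $\beta$. For $s\le1/k$ the lower bound is $k^{-\gamma(1+\beta)/(1+2\beta\gamma)}$, which is polynomially slower than $k^{-1/2}$.

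A polynomial loss also occurs with uniform covariates and arbitrarily small parameter sets.

**Theorem 4 (Dichotomy).** *Under Assumption 2, $\operatorname{err}(\mathcal D)\le k^{-1/2+o(1)}$ at $s=k^{-p}$ for every fixed $p>0$ if and only if $\Omega$ is of type (U). The same equivalence holds when $X$ is known to be uniform.*

*Proof.* Theorem 1 gives sufficiency. Under (B), fix an interior point of $\Omega$ with tail $T_W=c_*(y_*-y)_+^a$, where $y_*>0$, $a>2$ and $a\ne4$. Take $X$ uniform and shift the location by $h(x_1-1/2)$ to obtain $T_R$.

For $u=y_*-y\ge h$, we have $f_R\asymp f_W$ and $|f_R/f_W-1|\lesssim h^2/u^2$. With $y_1=y_*-h$,

$$\mathfrak d\lesssim h^a+h^4\int_h^{y_*}u^{a-5}\,du\lesssim h^{\min(a,4)}.$$

Take $h=ck^{-1/\min(a,4)}$. Since $T_R(y_*+h/4)\gtrsim h^a$, we have $q_R-q_W\ge h/4$ whenever $s\le c'h^a$. Lemma 3 gives $\operatorname{err}(\mathcal D)\gtrsim k^{-1/\min(a,4)}$ for all sufficiently large $p$. ∎

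### 4.4 Flexible estimation of the conditional tail

For heavy tails, the regression need not be parametric. The proof of the following result is in Appendix A.4.

**Theorem 5 (Nonparametric fits).** *Assume heavy tails and let $\varepsilon_n\ge k^{-1/2}$. Enlarge $\mathcal E$ to all $K$-Lipschitz maps into $\Omega$, and replace $k^{-1/2}$ by $\varepsilon_n$ in (W), (R) and (2). Let $\hat\eta\in\mathcal E$ be any estimator computed on the first fold. Suppose each arm satisfies either (W), or (R) together with $\|\hat\eta-\eta\|_\infty\le K\varepsilon_n$ with probability at least $1-\alpha/100$. If $\varepsilon_nt^{r+2}\le c$, then with probability at least $1-\alpha$,*

$$\frac{|\hat\delta-\delta(\tau)|}{1+q_0(s)+q_1(s)}\lesssim\varepsilon_nt^2+\frac{t^{r/2}}{\sqrt n}.$$

## 5 Implications for event attribution

Li and Castro-Camilo (2026) study precipitation extremes with atmospheric circulation as the confounder. When such an outcome has an unbounded GPD tail, Theorem 1 shows that protection against failure of either route costs only logarithmic factors.

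Temperature extremes are usually modelled with a negative shape and a location that shifts with a covariate (Philip et al., 2020). This is the structure used in Theorem 3. With marginal index $-1/5$, the doubly robust error beyond the data is $k^{-1/5}$ in the worst case. Reaching the accuracy that either route guarantees with $k$ exceedances then takes of order $k^{5/2}$ exceedances.

The obstruction is present even in a randomised experiment. It arises because marginal and conditional tail models can agree on the observed range and disagree beyond it.

## 6 Conclusion

Double robustness is compatible with nearly parametric extrapolation for unbounded GPD tails. For bounded tails, its minimax rate can be that of an empirical quantile.

The results have several limits. They are worst-case statements, and the lower bounds use laws that vary with $n$. The estimator requires the tail regime to be known. The tail approximation is uniform in $y$, which excludes slowly converging tails such as the Gaussian. The constants, including $\lambda$ and $N$, are not explicit. The best exponent $N$ at shape zero, a data-driven choice of $\lambda$, and extensions to dependent data remain open.

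## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 1

We first show that, for $\eta,\eta'\in\mathcal E$,

$$\|\eta-\eta'\|_\infty^2\lesssim\int\|H(\cdot;\eta(x))-H(\cdot;\eta'(x))\|_2^2\,dx.\tag{13}$$

Where $H(0;\eta)>0$, equation (1) shows that the values of $H$ for small $y$ determine $(H(0),v,\xi)$. It also shows that a directional derivative of $H$ vanishes for all small $y$ only if that of $(H(0),v,\xi)$ vanishes. The parameters are smooth functions of this triple:

$$\sigma=vH(0)^\xi,\qquad\mu=\sigma\{1-H(0)^{-\xi}\}/\xi.$$

Each $\eta\in\mathcal E$ has $H(0;\eta(x))>0$ on an open set, and a polynomial is determined by its values there. So the continuously differentiable map from $\eta$ to $H(y;\eta(x))\in L^2(dx\,dy)$ is injective and has injective derivative. If (13) failed along a sequence of pairs, compactness and injectivity would give them a common limit. Their normalised differences would then have a non-zero limit in the kernel of the derivative, a contradiction.

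Under (W), $\mathbb E_1[\omega Z(y)]$ has mean $H(y;\eta)+O(k^{-1/2})$ and variance $O(1/k)$. Markov's inequality, the definition of $\hat\eta_W$ and (13) give the first claim.

Under (R), put $\rho=\|\eta'-\eta\|_\infty$. By (13) and overlap, the expected least squares criterion at $\eta'$ exceeds that at $\eta$ by at least $c\rho^2-C\rho/\sqrt k$. The criterion is Lipschitz in finitely many coefficients, with Lipschitz constant $C\mathbf 1\{D=d\}\{1+Z(0)\}$, whose second moment is $O(n/k)$.

For a finite-dimensional Lipschitz class, the expected supremum of the centred empirical increments over a ball of radius $\rho$ is at most $C\rho/\sqrt n$ times the $L^2$ norm of the Lipschitz constant (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Here this is $C\rho/\sqrt k$. For large $i$, Markov's inequality therefore bounds the probability that $2^i\le\sqrt k\|\hat\eta-\eta\|_\infty<2^{i+1}$ by $C2^{-i}$. Summing over $i$ gives the second claim. ∎

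### A.2 Proof of Lemma 2

We rescale the outcome and prove a doubling inequality for an analytic function. Such inequalities are studied for analytic families by Roytwarf and Yomdin (1997). The work here is to make the inequality uniform over the unknown density and as the mixture degenerates.

Let $(v(x),\xi(x))$ and $(v_0,\xi_0)$ correspond to $\eta$ and $\eta_0$, and put

$$\ell=\max\{\|v-v_0\|_\infty,\ \|\xi-\xi_0\|_\infty^{1/2},\ \xi_0\}.$$

If $\ell=0$, then $M/H_0$ is constant and the claim is immediate. Otherwise set

$$A=\frac{v-v_0}\ell,\qquad B=\frac{\xi-\xi_0}{\ell^2},\qquad\kappa=\frac{\xi_0}\ell,\qquad h=\max(\|A\|_\infty,\|B\|_\infty).$$

Then $\ell\lesssim1$, $\max(h,\kappa)=1$, and $A,B$ are polynomials of degree at most $2m$.

Let $\nu$ be the probability measure with density proportional to $H(0;\eta(x))g(x)$. This density is bounded above and away from zero. Write $\nu(f)=\int f\,d\nu$, $z=\ell y$, $w(z)=v_0+\kappa z$ and $c_*=M(0)/H_0(0)\asymp1$. By (1),

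$$F(z):=\frac{M(y)}{H_0(y)}-1=c_*\nu(e^{\varphi})-1,\qquad\varphi(x,z)=\int_0^z\frac{(A+Bu)\,du}{w(u)\{w(u)+\ell(A+Bu)\}}.\tag{14}$$

For a fixed small $\rho>0$, the function $F$ is holomorphic and uniformly bounded on a neighbourhood of $\{|z|\le2\rho\}$. Write $[F]_R=\max_{|z|\le R}|F(z)|$. Steps 1 and 2 prove

$$[F]_\rho\gtrsim h^2,\qquad[F]_{2\rho}\lesssim[F]_\rho.\tag{15}$$

**Step 1: $h\le h_0$, for a small constant $h_0$.** Here $\kappa=1$. Put $A'=A-v_0B$, so that $A+Bz=A'+Bw$. On $|z|\le2\rho$,

$$\varphi=\varphi_1-\ell\int_0^z\frac{(A'+Bw)^2}{w^3}\,du+O(h^3),\qquad\varphi_1=A'\Big(\frac1{v_0}-\frac1w\Big)+B\log\frac w{v_0}.$$

Let $V=\operatorname{span}\{1,1/w,\log w\}$. Expanding the exponential gives, for some $P\in V$,

$$F=P+c_*\Big\{\frac{(1+\ell)\nu(A'^2)}{2w^2}-\nu(A'B)\frac{\log w}w+\frac{\nu(B^2)}2\log^2w\Big\}+O(h^3).$$

The six functions of $w$ in this expansion are linearly independent, and $v_0$ ranges over a compact set. On either disc, the maximum modulus of a linear combination is thus comparable to the size of its coefficients. Equivalence of norms on polynomials gives $\nu(A'^2+B^2)\asymp h^2$. For small $h_0$, both $[F]_\rho$ and $[F]_{2\rho}$ are therefore comparable to $[P]_\rho+h^2$, which proves (15).

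**Step 2: $h\ge h_0$.** It suffices to show $[F]_\rho\ge c$. Otherwise take a sequence with $[F]_\rho\to0$. Pass to a subsequence along which $(v_0,\kappa,\ell,c_*,A,B)$ converges and the density of $\nu$ converges weakly in $L^2$. The limiting density obeys the same bounds, and the limiting $F$ vanishes on the disc. Hence $c_*=1$ and $\nu(e^\varphi)=1$. By analyticity this identity holds for all $z\ge0$, and for all real $z$ if $\ell=\kappa=0$. We show that $A=B=0$, contradicting $h\ge h_0$.

*Case $\ell>0$.* Here $e^\varphi$ is a ratio of GPD survival functions with non-negative shapes. As $y\to\infty$ it diverges wherever $\xi>\xi_0$, so Fatou's lemma gives $\xi\le\xi_0$. If $\xi_0=0$, then $\xi\equiv0$. If $\xi_0>0$, the ratio is bounded and tends to zero wherever $\xi<\xi_0$. The polynomial $\xi-\xi_0$ must then vanish on a set of positive measure, and so everywhere. In both cases $\xi\equiv\xi_0$. Differentiating the identity between survival functions twice at $y=0$ gives $\nu(1/v)=1/v_0$ and $\nu(1/v^2)=1/v_0^2$. Hence $v\equiv v_0$.

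*Case $\ell=0<\kappa$.* Now $\varphi=\kappa^{-2}B\log w+O(1)$ uniformly for $z\ge0$. The same argument gives $B\le0$, then $\nu(B=0)>0$, and so $B\equiv0$. It follows that $\nu(e^{\theta A})=1$ for an interval of values of $\theta$, which forces $A\equiv0$.

*Case $\ell=\kappa=0$.* Now $\varphi=(Az+Bz^2/2)/v_0^2$. Let $\chi(z)=\max_x\varphi(x,z)$. Since $\varphi$ is $C(1+z^2)$-Lipschitz in $x$, integration near a maximiser gives

$$1=\nu(e^\varphi)\gtrsim(1+z^2)^{-r}e^{\chi(z)}.$$

Thus $\chi$ grows at most logarithmically. By the Tarski–Seidenberg theorem, $\chi$ is semialgebraic. At each end of the line, a semialgebraic function is eventually zero or asymptotic to a non-zero multiple of a power of $|z|$ (see van den Dries and Miller, 1996). So $\chi$ is bounded above on $\mathbb R$.

At each $x$, this forces either $B(x)<0$ or $A(x)=B(x)=0$. Dominated convergence as $z\to\infty$ gives $\nu(A=B=0)=1$, as required.

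**Step 3: growth inside the disc.** We may assume $F\not\equiv0$. By Hadamard's three circles theorem, $\log[F]_R$ is convex in $\log R$. Hence (15) implies $[F]_{2R}\le C[F]_R$ for all $R\le\rho$.

Choose a constant $c_1\le1$ such that $c_1\ell\le\rho$ always holds. The functions $y\mapsto F(\ell y)/[F]_{c_1\ell}$ are uniformly bounded on $|y|\le2c_1$ and have maximum modulus one on $|y|\le c_1$. By Montel's theorem and the identity theorem, their $L^2[0,c_1]$ norms are bounded away from zero. Since $H_0\asymp1$ on $[0,1]$, this gives $[F]_{c_1\ell}\lesssim\varepsilon$. Iterating the doubling inequality yields, for a constant $N_0$,

$$[F]_R\lesssim\varepsilon(1+R/\ell)^{N_0},\qquad R\le\rho.\tag{16}$$

Take $N_1=N_0+2$ in general and $N_1=2$ for heavy tails. If $\ell y\le\rho$, then $\xi_0y\le\rho$, so $t_y\asymp1+y$. For heavy tails we also have $y\lesssim1$. In both cases (16) proves the lemma for such $y$.

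**Step 4: beyond the disc.** If $\ell y>\rho$, then $t_y\ge\Lambda(\rho/\ell;\eta_0)\gtrsim1/\ell$. For heavy tails, $1/\ell\lesssim1$. In both cases (15) and (16) give

$$h^2t_y^2\lesssim[F]_\rho\,t_y^2\lesssim\varepsilon t_y^{N_1}\le c.\tag{17}$$

For small $c$ we are therefore in the setting of Step 1, with $\kappa=1$ and $\ell=\xi_0$.

For real $u\ge0$, $|A+Bu|\lesssim hw(u)$. Also $\log\{w(z)/v_0\}=\xi_0\Lambda(y;\eta_0)\lesssim t_y$. By (14), $|\varphi_1|\lesssim ht_y$ and $|\varphi-\varphi_1|\lesssim h^2t_y$. Since $ht_y$ is small,

$$F(z)=P_1(z)+O(h^2t_y^2),\qquad P_1=c_*\{1+\nu(\varphi_1)\}-1\in V.$$

On the disc $F-P_1=O(h^2)$, so by (15) the coefficients of $P_1$ are $O([F]_\rho)$. Hence $|P_1(z)|\lesssim[F]_\rho t_y$, and (17) completes the proof. ∎

### A.3 Proof of Lemma 3

Let $f(y\mid x)=-\partial_yH(y;\eta(x))$, and define

$$f^\circ(y\mid x)=\begin{cases}f(y\mid x)f_W(y)/f_R(y),&0<y<y_1,\\ f_W(y),&y\ge y_1,\end{cases}$$

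with $0/0=0$. Then $\int f^\circ(y\mid x)g(x)\,dx=f_W(y)$. The total masses $I(x)$ and $I^\circ(x)$ of $f$ and $f^\circ$ on $(0,\infty)$ are bounded.

Under $P_R$, give $Y_1$ the conditional density $(k/n)f$ on $(0,\infty)$. Under $P_W$, use $(k/n)f^\circ$. Spread the remaining mass, which is at least $1/2$, uniformly on $[-1,0]$. Under both laws, let $X$ have density $g$, let $\pi=\tilde\pi$, and let $Y_0$ have conditional tail $T_W$, completed in the same way. Take $D,Y_0,Y_1$ independent given $X$. These laws belong to the stated classes.

We have $(I-I^\circ)^2\lesssim(\sqrt I-\sqrt{I^\circ})^2\le\int(\sqrt f-\sqrt{f^\circ})^2dy$. The squared Hellinger distance for one observation is therefore at most

$$C\frac kn\iint(\sqrt f-\sqrt{f^\circ})^2g\,dx\,dy\le C\frac kn\mathfrak d.$$

For $n$ observations it is at most $Ck\mathfrak d$, so the total variation distance is at most $1/4$ when $c$ is small. Every test between the two laws then has an error probability of at least $3/8>\alpha$ under one of them.

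The two effects differ by $|q_R-q_W|$, and both denominators in the loss are at most $2(1+q_R+q_W)$. An estimator that beat the stated bound would give a test with both error probabilities below $3/8$, a contradiction. ∎

### A.4 Proof of Theorem 5

We show that the conclusion of Lemma 2, with $N_1=2$, holds for Lipschitz $\eta$ when $\varepsilon t_y^{r+2}\le c$. The proof of Theorem 1 then applies with $j=1$ and with $\varepsilon_n$ in place of $k^{-1/2}$.

For heavy tails $\ell\asymp1$, so $A$ and $B$ are uniformly Lipschitz. Hence $\bar h^2:=\nu(A^2+B^2)\gtrsim h^{r+2}$. In Step 1 the pointwise remainder is $O\{(|A|+|B|)^3\}$, which integrates to $O(h\bar h^2)$. That step therefore gives (15) with $\bar h$ in place of $h$.

In Step 2 we extract limits of $A$ and $B$ by the Arzelà–Ascoli theorem, and only the case $\ell>0$ occurs. As before, $\theta(x):=1/\xi(x)-1/\xi_0\ge0$. Uniformly in $x$,

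$$e^\varphi=a(x)y^{-\theta(x)}\{1+O(1/y)\},\qquad a(x)\asymp1.$$

Letting $y\to\infty$ in $\nu(e^\varphi)=1$ gives $\nu(a\mathbf 1\{\theta=0\})=1$. Subtracting, $\nu(ay^{-\theta}\mathbf 1\{\theta>0\})=O(1/y)$. The continuous function $\theta$ thus takes the value zero and no value in $(0,1)$. The cube is connected, so $\theta\equiv0$, and $v\equiv v_0$ follows as before.

Step 3 is unchanged and gives $\bar h^2\lesssim[F]_\rho\lesssim\varepsilon$. Thus $ht_y\lesssim\varepsilon^{1/(r+2)}t_y$ is small. In Step 4 the integrated remainders are $O(\bar h^2)$ on the disc and $O(\bar h^2t_y^2)$ at $z$, so $|F(z)|\lesssim\varepsilon t_y^2$. ∎
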